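\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{lem}{Lemma}
\newtheorem{defn}[lem]{Definition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{clm}[lem]{Claim}

\title{Sharp and Instance-Sensitive Skyline Identification\\ in Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\eps$-skyline of an ordered list of $n$ stochastic arms provides an $\eps$-best arm for every prefix of the list. Cheu, Sundaram, and Ullman showed that finding one with probability $1-\delta$ takes $\Theta(\frac{n}{\eps^2}\log\frac{\min\{n,1/\eps\}}{\delta})$ samples. We determine the leading constant on both sides of $n\approx1/\eps$, and find that it changes there. As $n\to\infty$ and $\eps\to0$, with no restriction on $\delta\le1/2$, the optimal number of samples is
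\[
(1+o(1))\,\frac{n}{2\eps^2}\log\frac1{\eps\delta}\quad\text{if }\eps n\to\infty,
\qquad\qquad
(1+o(1))\,\frac{n}{\eps^2}\log\frac n{\delta}\quad\text{if }\eps n\to0 .
\]
The first bound is attained by a one-pass algorithm that also adapts to the instance. If the prefix maxima visit only $k$ levels of height $\eps$, it draws $O(\frac n{\eps^2}\log\frac k\delta)$ samples without knowing $k$. More precisely, $n/\eps^2$ is replaced by a sum of inverse squared gaps and $\log k$ by an entropy. We prove that the resulting bound is locally optimal up to a constant factor and explicit additive terms.
\end{abstract}

\tableofcontents

\section{Introduction}
Suppose that $n$ designs of a system are listed from cheapest to most expensive, and that the quality of a design can be learned only through noisy trials. We would like to recommend, for every possible budget, an affordable design of nearly the best quality. This is the \emph{$\eps$-skyline identification} problem of Cheu, Sundaram, and Ullman~\cite{CSU}, who found its worst-case sample complexity up to constant factors.

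Their theorem leaves two questions. The first is the actual worst-case cost, including its leading constant. The second is which instances force that cost, and how much can be saved on the others. This paper answers the first question except when $\eps n$ is of constant order. It answers the second with an algorithm whose cost depends on the shape of the skyline, together with a lower bound in terms of the same quantity.

\subsection{Model and Results}
Arm $i\in[n]$ is an unknown distribution on $[0,1]$ with mean $\mu_i$, and $M_i=\max_{l\le i}\mu_l$ is the $i$-th prefix maximum. An algorithm adaptively draws independent samples from the arms, halts almost surely, and outputs a set of arms. Throughout, $\eps\in(0,1)$, $\delta\in(0,1/2]$, and logarithms are natural.

\begin{defn}[$\eps$-skyline]\label{def:sky}
A set $S\subseteq[n]$ containing $1$ is an \emph{$\eps$-skyline} if, for every $i\in[n]$, the last element of $S\cap[i]$ has mean at least $M_i-\eps$.
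\end{defn}

This is equivalent to the definition in~\cite{CSU}, whose two conditions compare a member of $S$ with the arms before it and with the arms between it and the next member. An algorithm is \emph{$\delta$-correct} if on every instance it outputs an $\eps$-skyline with probability at least $1-\delta$. Let $N^*(n,\eps,\delta)$ be the least $N$ such that some $\delta$-correct algorithm never draws more than $N$ samples. The main result of~\cite{CSU} gives $N^*=\Theta(\Gamma)$, where
\[
\Gamma=\frac n{\eps^2}\log\frac{\min\{n,1/\eps\}}{\delta}.
\]
Our first theorem supplies the constant.

\begin{thm}\label{thm:sharp}
Let $n\to\infty$ and $\eps\to0$, and let $\delta\in(0,1/2]$ vary arbitrarily. Then
\[
N^*(n,\eps,\delta)=
\begin{cases}
(\frac12+o(1))\,\Gamma&\text{if }\eps n\to\infty,\\[2pt]
(1+o(1))\,\Gamma&\text{if }\eps n\to0,
\end{cases}
\]
and in all cases $(\frac12-o(1))\Gamma\le N^*\le(1+o(1))\Gamma$. If $\delta\to0$, the same statements hold for the optimal worst-case \emph{expected} number of samples.
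\end{thm}

The constant $1/2$ comes from a bound for individual instances. Define the \emph{gap} of arm $i$ as $d_i=\max\{\eps,M_i-\mu_i\}$. The \emph{steps} of the instance are the nonempty sets $B_j=\{i:\lfloor M_i/\eps\rfloor=j\}$. They partition $[n]$ into $k\le\min\{n,1+1/\eps\}$ intervals. Put
\[
H_j=\sum_{i\in B_j}\frac1{d_i^2},\qquad H=\sum_jH_j,\qquad Q=\sum_jH_j\log\frac{H}{H_j\delta},
\]
where $j$ ranges over the steps. Thus $Q/H$ is $\log(1/\delta)$ plus the entropy of the distribution $(H_j/H)_j$. The first arm of a step has gap $\eps$, so $H_j\ge\eps^{-2}$ and $k\le\eps^2H\le n$. Our error terms involve
\[
R=\frac k{\eps^2}\log\frac{\eps^2H}{\delta}
\qquad\text{and}\qquad
\Lambda=\log\log\frac{e^2n}{\eps^2H}.
\]
Since also $H\ge n$, we have $\log2\le\Lambda\le\log\log(e^2/\eps^2)$. The notation $O_\eta$ hides a factor depending only on $\eta$, and $O$ hides an absolute constant.

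\begin{thm}\label{thm:main}
For every $\eta\in(0,1/10]$ there is an algorithm that is given only $n,\eps,\delta$ and, with probability at least $1-\delta$, outputs an $\eps$-skyline of size at most $3k/\eta$ after at most
\[
\Big(\frac12+O(\eta)\Big)Q+O_\eta(R+H\Lambda)
\]
samples. It visits the arms once, in order, and decides whether to include each arm before moving to the next. For $\eta=1/10$ the bound is $O(Q+H\Lambda)$, which is always $O(\frac n{\eps^2}\log\frac k\delta)$.
\end{thm}

This contains the upper bound of~\cite{CSU}, including the output size $O(1/\eps)$, and can be smaller by an unbounded factor. If there are only $O(1)$ steps, the factor $\log(1/\eps)$ disappears. If all but $O(k)$ arms lie a constant below their prefix maxima, then $H=O(n+k/\eps^2)$ takes the place of $n/\eps^2$. Our last theorem shows that the quantity $Q$ is inherent in the problem.

\begin{thm}\label{thm:local}
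There are absolute constants $c,\delta_0>0$ with the following property. Let $\eps\le1/20$ and $\delta\le\delta_0$, and let $\mu$ be any Bernoulli instance with means in $[1/4,3/4]$. For every $\delta$-correct algorithm there is an instance $\nu$, obtained by raising at most one arm in each step of $\mu$, such that $Q(\nu)=O(Q(\mu))$ and the expected number of samples on $\nu$ is at least $c\,(Q(\mu)-2R(\mu))$.
\end{thm}

For example, if every step has $H_j\ge8/\eps^2$ and $\delta\le1/64$, then $Q\ge\frac{8k}{\eps^2}\log\frac{\eps^2H}{8\delta}\ge4R$. If also $\log(1/\delta)\ge\Lambda$, then Theorems~\ref{thm:main} and~\ref{thm:local} match up to a constant factor.

We do not determine the constant when $\eps n=\Theta(1)$, where Theorem~\ref{thm:sharp} leaves a factor of two. We also make no claim that the additive terms $R$ and $H\Lambda$ are optimal.

\subsection{Related Work}
The closest work is~\cite{CSU}. Its algorithm reduces the problem to $\eps$-best-arm identification, which has complexity $\Theta(\frac n{\eps^2}\log\frac1\delta)$~\cite{EMM,MT}. Barman, Krishnamurthy, and Rahul~\cite{BKR} extended the skyline bound to interval queries and vector rewards. For the problem studied here their bound is again $O(\frac n{\eps^2}\log\frac1{\eps\delta})$. Auer et al.~\cite{Auer} give gap-dependent bounds for Pareto front identification. These can exploit large gaps between optimal arms, which ours does not, but they pay a factor $\log n$ on every arm. For a single $\eps$-best arm, Hassidim, Kupfer, and Singer~\cite{HKS} attain the leading constant $1/2$ when $\delta\ge1/n$.

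Several ingredients of our one-pass algorithm come from elsewhere. Testing each new arm against a stored leader is the basis of streaming best-arm algorithms~\cite{AW,JHTX}. Testing with growing batches and falling thresholds is an idea of Grossman and Moshkovitz~\cite{GM}. Giving false rejections and false acceptances very different probabilities is how sharp $n\log(k/\delta)$ bounds are reached for noisy threshold functions~\cite{WGZW,GLX}. What we add is an online rule for dividing the failure probability along the skyline, and an analysis that preserves the leading constant.

Entropy governs the cost of computing a skyline without noise~\cite{ABC}. It also governs exact best-arm identification, as conjectured by Chen and Li~\cite{CL} and recently proved for Gaussian arms by Aronow, Kallus, and Lopatto~\cite{AKL}; see also~\cite{YZZ}. The entropy in that conjecture is taken over the magnitudes of the gaps. Ours is taken over the steps, and it can be large even when all gaps are equal.

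\section{Sharp Algorithms for $\eps$-Skyline Identification}

\subsection{Overview of the Algorithms}
Algorithm~\ref{alg:scan} proves Theorem~\ref{thm:main}. It scans the arms and calls the most recently accepted one the \emph{leader}. It keeps an estimate $v$ of the leader's mean, accurate to $\gamma=\eta\eps$. A new arm must be accepted only if its mean exceeds $u=v+\eps-\gamma$, and we call such an arm \emph{urgent}. Since $u$ is known, the algorithm compares an arm with a number. This costs about $\frac1{2\eps^2}\log\frac1{\delta'}$ samples if an urgent arm may be missed with probability $\delta'$.

Until the first miss, each urgent arm becomes the leader. The union bound therefore needs only one term per leader. We let $\delta'$ grow with the work done since the leader last changed, and this produces the entropy in $Q$. Each arm is first \emph{screened} at successively finer scales, so that an arm with a large gap leaves early. A survivor is then \emph{confirmed} with growing batches against falling thresholds. Whatever its mean, an arm is unlikely to pass one large batch and fail the next, so little is spent on confirming arms that are later rejected.

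When $n\ll1/\eps$ almost every arm may become a leader, and measuring all leaders accurately is too expensive. Algorithm~\ref{alg:crowd} handles this case by comparing rough estimates directly. A union bound over all pairs would cost $\log(n^2/\delta)$. We avoid it by remeasuring a candidate only if many arms have similar estimates, which leaves $O_\eta(n)$ relevant pairs.

\subsection{Useful Inequalities}
We use Hoeffding's lemma, $\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2r^2/8}$ for $Z$ supported on an interval of length $r$. It implies that the mean of $t$ samples of arm $i$ is at least $\mu_i+x$ with probability at most $e^{-2tx^2}$, and likewise for the lower tail. We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $a$ with probability at most $1/a$.

\begin{lem}\label{lem:last}
Fix $x>0$ and an infinite sequence of samples of arm $i$. Let $T$ be the last time at which their running mean is at least $\mu_i+x$, with $T=0$ if there is none. Then $\E e^{\lambda T}\le e^{\lambda/x^2}$ for $0\le\lambda\le x^2$.
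\end{lem}
\begin{proof}
Let $\hmu(t)$ be the running mean. The process $\exp(4xt(\hmu(t)-\mu_i)-2x^2t)$ is a supermartingale, and if $T\ge t>0$ it reaches $e^{2x^2t}$. So $\prob(T\ge t)\le e^{-2x^2t}$, which gives $\E e^{\lambda T}\le(1-\lambda/(2x^2))^{-1}\le e^{\lambda/x^2}$.
\end{proof}

\begin{lem}\label{lem:split}
If at most $K$ nonnegative numbers $z_l$ have sum at most $a$, where $K\ge1$ and $a\le b$, then $\sum_lz_l\log(eb/z_l)\le a\log(eKb/a)$.
\end{lem}
\begin{proof}
The function $f(z)=z\log(eb/z)$ is concave and increasing on $[0,b]$, with $f(0)=0$. Hence the sum is at most $Kf(a/K)$.
\end{proof}

\subsection{The Algorithms}
Fix $\eta\in(0,1/10]$ and set
\[
\gamma=\eta\eps,\qquad g_s=(1+\eta)^s(\eps-3\gamma),\qquad \bar s=\max\{s:g_s\le1\},\qquad \psi(z)=z\log^2\frac{e^2n}{z}.
\]
The function $\psi$ is increasing on $(0,n]$, satisfies $\psi(z)\ge4z$ there, and has $\int_0^ndz/\psi(z)=1/2$. In Algorithm~\ref{alg:scan}, $W$ measures the total work so far, and $w$ measures the work since the leader last changed. They satisfy $1\le w\le W\le n$.

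\begin{algorithm}[ht]
\caption{One-pass skyline identification}\label{alg:scan}
\begin{algorithmic}[1]
\STATE $S\gets\{1\}$, \ $W\gets1$, \ $w\gets1$
\STATE $v\gets$ mean of $\lceil\log(64/\delta)/(2\gamma^2)\rceil$ samples of arm $1$
\FOR{$i=2,\dots,n$}
  \STATE $u\gets v+\eps-\gamma$, \ $p\gets w/\psi(W)$, \ and $t_s\gets\big\lceil\frac1{2g_s^2}\log\frac{(s+1/\eta)^2}{\delta p}\big\rceil$ for $0\le s\le\bar s$
  \FOR[Screening]{$s=\bar s,\bar s-1,\dots,0$}
    \STATE $s_i\gets s$; sample arm $i$ until it has $t_s$ samples in total
    \STATE if their mean is at most $u-g_s$, reject $i$ and leave this loop
  \ENDFOR
  \IF[Confirmation]{$i$ has not been rejected}
    \STATE $J\gets$ least positive integer with $8^Jt_0\ge\log(64W^2/\delta)/(2\gamma^2)$
    \FOR{$r=1,\dots,J$}
      \STATE $Y_r\gets$ mean of $8^rt_0$ fresh samples of arm $i$
      \STATE if $Y_r\le\tau_r:=v+(1+2^{-r})\gamma$, reject $i$ and leave this loop
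    \ENDFOR
  \ENDIF
  \STATE $x_i\gets(1+\eta)^{-2s_i}$, \ $W\gets W+x_i$, \ $w\gets w+x_i$
  \IF{$i$ has not been rejected}
    \STATE $S\gets S\cup\{i\}$, \ $v\gets Y_J$, \ $w\gets1$
  \ENDIF
\ENDFOR
\RETURN $S$
\end{algorithmic}
\end{algorithm}

Since $p\le1/4$, the logarithm in $t_s$ is at least $\log(400/\delta)>6$. It grows by at most $2\eta$ when $s$ increases by one, while $g_s^2$ grows by the factor $(1+\eta)^2$. Hence $t_0\ge t_1\ge\cdots$, so the screening loop is well defined. We also record that
\begin{equation}\label{eq:ts}
t_s\le3t_{s+1},\qquad t_s\ge\frac{\log(400/\delta)}{2g_s^2}\ge\frac{3(1+\eta)^{-2s}}{\eps^2}.
\end{equation}
Write $Y_0$ for the mean of the first $t_0$ screening samples. The last screening test compares $Y_0$ with $u-g_0=v+2\gamma=:\tau_0$, so it serves as round $0$ of confirmation.

\begin{algorithm}[ht]
\caption{Skyline identification with selective remeasurement}\label{alg:crowd}
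\begin{algorithmic}[1]
\STATE $\eps'\gets\eps-4\gamma$, \ $K\gets\lceil11/\eta^4\rceil$, \ $m\gets\lceil\log(4nK/\delta)/(\eps')^2\rceil$
\STATE for every $i$, let $\hmu_i$ be the mean of $m$ samples of arm $i$, and set $e_i\gets\hmu_i$
\STATE call $i$ \emph{crowded} if at least $K$ arms $l$ satisfy $|\hmu_l-\hmu_i|\le4\eps$
\STATE $S\gets\emptyset$, \ $v\gets-\infty$
\FOR{$i=1,\dots,n$}
  \IF{$\hmu_i>v+3\gamma$}
    \STATE if $i$ is crowded, remeasure it: $e_i\gets$ mean of $\lceil\log(8n/\delta)/(2\gamma^2)\rceil$ fresh samples
    \STATE if $e_i>v+\gamma$, accept it: $S\gets S\cup\{i\}$, \ $v\gets e_i$
  \ENDIF
\ENDFOR
\RETURN $S$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
We begin with Algorithm~\ref{alg:scan}. Write $u_i,p_i,w_i,W_i$ for the values of $u,p,w,W$ while arm $i$ is being tested. They are determined before that arm is sampled. Put
\[
X=\eps^2H,\qquad X_j=\eps^2H_j,\qquad \overline W=8\eta^{-2}X\log(4/\delta).
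\]
Regard the screening samples of arm $i\ge2$ as a prefix of an infinite sequence, and let $T_i$ be the time from Lemma~\ref{lem:last} with $x=\eta d_i$. Let $U_i$ be the number of confirmation samples of arm $i$ if it is rejected, $M_{i-1}\le u_i$, and $W_i\le\overline W$. Otherwise let $U_i=0$.

Let $E$ be the event that the following four statements hold, where $A_\eta$ is a sufficiently large constant depending only on $\eta$.
\begin{itemize}
\item[(E1)] No urgent arm is rejected. (Arm $i$ is urgent if $\mu_i>u_i$.)
\item[(E2)] The value $v$ is always within $\gamma$ of the leader's mean.
\item[(E3)] $\sum_iT_i\le\eta^{-2}\big(H+\eps^{-2}\log(4/\delta)\big)$.
\item[(E4)] $\sum_iU_i\le A_\eta(H+R)$.
\end{itemize}

\begin{clm}\label{clm:whp}
$\prob(E)\ge1-\delta$.
\end{clm}
\begin{proof}
We show that each statement fails with probability at most $\delta/4$.

\medskip\noindent\textbf{(E1).}
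Condition on the history before an urgent arm $i$. Screening rejects it with probability at most $\sum_se^{-2t_sg_s^2}\le\delta p_i\sum_{s\ge0}(s+10)^{-2}\le\delta p_i/9$. Every confirmation threshold is below $u_i-g_0$, so confirmation rejects it with probability at most $\sum_{r\ge1}(\delta p_i/100)^{8^r}\le\delta p_i/9$.

Let $\mathcal U$ be the set of urgent arms that are not preceded by a rejected urgent arm. Whether $i\in\mathcal U$ is determined before $i$ is sampled. Summing over the first rejected urgent arm gives
\[
\prob(\text{(E1) fails})\le\frac\delta2\,\E\sum_{i\in\mathcal U}p_i .
\]
All members of $\mathcal U$ except possibly the last are accepted. After arm $i$ is accepted, the difference $W-w$ equals $W_i$, and this difference never decreases. The intervals $(W_i-w_i,W_i]$ for $i\in\mathcal U$ are therefore disjoint. Since $\psi$ is increasing,
\[
\sum_{i\in\mathcal U}p_i\le\sum_{i\in\mathcal U}\int_{W_i-w_i}^{W_i}\frac{dz}{\psi(z)}\le\frac12 .
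\]

\medskip\noindent\textbf{(E2).}
The estimate of arm $1$ is inaccurate with probability at most $\delta/32$. Each arm that enters confirmation adds $1$ to $W$, so the $q$-th such arm has $W_i\ge q$. If its batch $J$ is drawn, that batch is fresh, and its mean is off by more than $\gamma$ with conditional probability at most $\delta/(32q^2)$. These probabilities sum to less than $\delta/4$.

\medskip\noindent\textbf{(E3).}
The $T_i$ are independent. With $\lambda=\eta^2\eps^2$, Lemma~\ref{lem:last} gives $\E\exp(\lambda\sum_iT_i)\le\exp(\lambda H/\eta^2)$. Apply Markov's inequality.

\medskip\noindent\textbf{(E4).}
Condition on a history before arm $i$ in which $M_{i-1}\le u_i$ and $W_i\le\overline W$. Put $a=t_0\eta^2d_i^2/64$. Rejection in round $r\ge1$ requires both $Y_{r-1}>\tau_{r-1}$ and $Y_r\le\tau_r$. We claim that this has probability at most $e^{-2^ra}$.

Suppose first that $d_i\le2\eps$. The two thresholds differ by $2^{-r}\gamma$. If $\mu_i$ is below their midpoint, the first event requires a deviation of at least $2^{-r-1}\gamma$. Otherwise the second event does. In either case the probability is at most
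\[
\exp\big(-2\cdot8^{r-1}t_0\cdot4^{-r-1}\gamma^2\big)=\exp(-2^rt_0\gamma^2/16)\le e^{-2^ra}.
\]
If $d_i>2\eps$, then $\mu_i=M_{i-1}-d_i\le v-d_i/2$. The first event alone then has probability at most $\exp(-8^rt_0d_i^2/16)\le e^{-2^ra}$. This proves the claim.

By \eqref{eq:ts} and the choice of $J$, we have $8^J\le D$ for the deterministic number
\[
D=8+\frac{8\log(64\overline W^2/\delta)}{\eta^2\log(400/\delta)}.
\]
Set $\lambda=\gamma^2/(256D)$. Rejection in round $r\le J$ costs at most $2\cdot8^rt_0$ confirmation samples, and $\lambda\cdot2\cdot8^rt_0\le2^{r-1}a$. Using $e^y-1\le ye^y$ and $e^{-y}\le24/y^4$, we obtain
\[
\E[e^{\lambda U_i}-1\mid\text{history}]\le\lambda\sum_{r\ge1}2\cdot8^rt_0\,e^{-2^{r-1}a}\le\frac{768\lambda t_0}{a^4}\le\lambda\,O_\eta(d_i^{-2}).
\]
The last step uses $t_0=64a/(\eta d_i)^2$ and $a\ge3\eta^2/64$. For all other histories $U_i=0$. Iterating over $i$ gives $\E\exp(\lambda\sum_iU_i)\le\exp(\lambda O_\eta(H))$. So with probability at least $1-\delta/4$,
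\[
\sum_iU_i\le O_\eta(H)+\frac{\log(4/\delta)}\lambda=O_\eta\Big(H+\frac1{\eps^2}\log\frac{\overline W}\delta\Big)=O_\eta(H+R).\qedhere
\]
\end{proof}

The remaining analysis of Algorithm~\ref{alg:scan} is deterministic, and consists of the next two claims.

\begin{clm}\label{clm:correct}
On $E$, the output is an $\eps$-skyline with at most $2/\eta+1$ arms in each step. Moreover, $M_{i-1}\le u_i$ for every $i\ge2$.
\end{clm}

\begin{clm}\label{clm:cost}
On $E$, the number of samples is at most $(\frac12+O(\eta))Q+O_\eta(R+H\Lambda)$.
\end{clm}

\subsubsection{Correctness of Algorithm~\ref{alg:scan} (Claim~\ref{clm:correct})}
\begin{proof}[Proof of Claim~\ref{clm:correct}]
Each acceptance increases $v$ by more than $\gamma$. Just after arm $i$ is processed we have $\mu_i\le v+\eps-\gamma$, by (E1) if it was rejected and by (E2) if it was accepted. As $v$ never decreases, $M_i\le v+\eps-\gamma$ at that moment, which is the last assertion. By (E2) the leader, which is the last element of $S\cap[i]$, has mean at least $v-\gamma\ge M_i-\eps$. So $S$ is an $\eps$-skyline.

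The same inequalities show that after an arm of $B_j$ is processed, $v$ lies in $[(j-1)\eps+\gamma,(j+1)\eps+\gamma]$. This interval holds at most $2/\eta+1$ values that are more than $\gamma$ apart.
\end{proof}

\subsubsection{Efficiency of Algorithm~\ref{alg:scan} (Claim~\ref{clm:cost})}
Let $\rho=(1+\eta)^6<2$. Call arm $i\ge2$ \emph{slow} if $x_i>\rho\eps^2/d_i^2$, that is, if it reached a finer scale than its gap warrants. We state two lemmas, deduce the claim from them, and then prove them.

\begin{lem}\label{lem:slow}
On $E$, a slow arm $i$ uses at most $3T_i$ screening samples. Furthermore, every $i\ge2$ has $W_i\le\overline W$ and
\begin{equation}\label{eq:psi}
\log\frac{\psi(W_i)}{X\delta}\le(1+\eta)\log\frac1\delta+O_\eta(\Lambda).
\end{equation}
\end{lem}

\begin{lem}\label{lem:screen}
On $E$, the arms that are not slow use at most $(\frac12+O(\eta))Q+O_\eta(H\Lambda)$ screening samples in total.
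\end{lem}

\begin{proof}[Proof of Claim~\ref{clm:cost}]
By the two lemmas and (E3), screening stays within the stated bound. By Claim~\ref{clm:correct} and Lemma~\ref{lem:slow}, the two side conditions in the definition of $U_i$ always hold. So (E4) bounds all confirmation samples of rejected arms.

An accepted arm $i\ge2$ uses at most
\[
2\cdot8^Jt_0\le16\max\Big\{t_0,\frac{\log(64\overline W^2/\delta)}{2\gamma^2}\Big\}=O_\eta\Big(\frac{\log(X/\delta)+\Lambda}{\eps^2}\Big)
\]
confirmation samples, where $t_0$ was bounded using $w_i\ge1$ and \eqref{eq:psi}. The same bound covers arm $1$. There are at most $3k/\eta$ accepted arms and $k\le X$, so together they cost $O_\eta(R+H\Lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
Let $i$ be slow and write $s=s_i$. Then $(1+\eta)^{s+3}\eps<d_i$. In particular $d_i>\eps$, so $\mu_i+d_i=M_{i-1}\le u_i$. Also
\[
g_{s+1}\le(1+\eta)^{-2}d_i\le(1-\eta)d_i\le1 .
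\]
So scale $s+1$ exists, and the arm passed it. The mean of its first $t_{s+1}$ samples thus exceeded $u_i-g_{s+1}\ge\mu_i+\eta d_i$, which gives $t_{s+1}\le T_i$. By \eqref{eq:ts}, $t_s\le3T_i$ and $x_i\le\eps^2t_s\le3\eps^2T_i$.

Summing $x_i$ over all arms and using (E3),
\[
W_i\le\rho X+3\eta^{-2}(X+\log(4/\delta))\le\overline W .
\]
Since $X\le\min\{n,\overline W\}$, it follows that $\psi(W_i)\le\psi(\min\{n,\overline W\})\le\overline W\log^2(e^2n/X)$. To get \eqref{eq:psi}, take logarithms and use $\log\log(4/\delta)\le\eta\log(4/\delta)+\log(1/\eta)$ and $\Lambda\ge\log2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
Let $z_i=x_i$ if $i\ge2$ is not slow, and let $z_i=0$ otherwise. Then $z_i\le1$ and $\sum_{i\in B_j}z_i\le\rho X_j$. Since $g_{s_i}^{-2}=x_i/g_0^2$, the number of samples in question is at most
\begin{equation}\label{eq:three}
n+\frac1{2g_0^2}\sum_{i:\,z_i>0}z_i\Big(\log\frac{\rho X}{w_i}+\log\frac{\psi(W_i)}{X\delta}+2\log(s_i+1/\eta)\Big).
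\end{equation}
We bound the three parts of the sum in turn.

For the first part, cut each step into \emph{pieces} consisting of the arms tested against the same leader. By Claim~\ref{clm:correct} a step has at most $3/\eta$ pieces. Let $P$ be a piece and $Z_P=\sum_{i\in P}z_i$. For $i\in P$, the value $w_i$ is $1$ plus the sum of $x_l$ over the arms strictly between the leader and $i$. Hence $w_i\ge\sum_{l\in P,\,l\le i}z_l$, and
\[
\sum_{i\in P}z_i\log\frac{\rho X}{w_i}\le\int_0^{Z_P}\log\frac{\rho X}z\,dz=Z_P\log\frac{e\rho X}{Z_P}.
\]
Applying Lemma~\ref{lem:split} within each step bounds the first part by $\rho\sum_jX_j\log(X/X_j)+O_\eta(X)$.

By \eqref{eq:psi}, the second part is at most $\rho(1+\eta)X\log(1/\delta)+O_\eta(X\Lambda)$.

For the third part, $z_i=(1+\eta)^{-2s_i}$ gives $s_i+1/\eta\le\eta^{-1}\log(e^2/z_i)$. Let $F(z)=z\log\log(e^2/z)$ and $F(0)=0$. On $(0,1]$ we have $F'(z)=\log L-1/L$ with $L=\log(e^2/z)\ge2$, so $F$ is increasing and concave. With $Z=\sum_iz_i\le2X$,
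\[
\sum_iF(z_i)\le nF(Z/n)\le2X\Lambda .
\]
The last inequality follows from monotonicity if $Z\le X$, and from $\log\log(e^2n/Z)\le\Lambda$ otherwise. So the third part is $O_\eta(X\Lambda)$.

As $n\le H$ and $g_0=(1-3\eta)\eps$, the expression \eqref{eq:three} is at most $\frac{\rho(1+\eta)}{2(1-3\eta)^2}Q+O_\eta(H\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Claims~\ref{clm:whp}--\ref{clm:cost} give everything except the last sentence. The function $z\log\frac{eX}{z\delta}$ is increasing on $[1,X]$ and $X_j\ge1$, so
\[
\eps^2(Q+H)=\sum_jX_j\log\frac{eX}{X_j\delta}\ge k\log\frac{eX}\delta\ge\eps^2R .
\]
Thus the bound is $O(Q+H\Lambda)$ for $\eta=1/10$. Finally, an entropy on $k$ points is at most $\log k$, and $F$ is increasing, so
\begin{equation}\label{eq:worst}
Q\le\frac n{\eps^2}\log\frac k\delta,\qquad H\Lambda=\frac n{\eps^2}F(X/n)\le\frac n{\eps^2}.
\end{equation}
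This gives the bound $O(\frac n{\eps^2}\log\frac k\delta)$.
\end{proof}

\subsubsection{Analysis of Algorithm~\ref{alg:crowd}}
\begin{clm}\label{clm:crowd}
Suppose that $n$ is sufficiently large in terms of $\eta$. With probability at least $1-\delta$, Algorithm~\ref{alg:crowd} outputs an $\eps$-skyline after at most $(1+O(\eta))\frac n{\eps^2}\log\frac n\delta$ samples.
\end{clm}
\begin{proof}
Call two arms \emph{neighbors} if their true means differ by at most $2\eps$. Consider the following events.
\begin{itemize}
\item[(a)] $|\hmu_i-\mu_i|\le\eps'$ for every $i$.
\item[(b)] $\mu_t-\mu_s\le\hmu_t-\hmu_s+\eps'$ whenever $s$ has at most $K$ neighbors and $t$ is one of them.
\item[(c)] Every remeasurement is accurate to within $\gamma$.
\item[(d)] Fewer than $\eta^3n$ arms have $\hmu_i>\mu_i+\gamma$.
\end{itemize}
Events (a) and (c) each fail with probability at most $\delta/4$ by a union bound. So does (b), since it involves at most $nK$ pairs, and Hoeffding's inequality for the $2m$ samples of a pair gives failure probability $e^{-m(\eps')^2}\le\delta/(4nK)$. Event (d) fails with probability at most
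\[
2^n\big(e^{-2m\gamma^2}\big)^{\eta^3n}\le2^n(\delta/n)^{2\eta^5n},
\]
which is at most $\delta/4$ for large $n$. Assume that all four events hold.

Arm $1$ is always accepted. Let $s$ be the last element of $S\cap[i]$ and let $t\le i$. Since $v$ never decreases, $e_t\le e_s+3\gamma$. If $s$ or $t$ was remeasured, then $\mu_t-\mu_s\le3\gamma+\gamma+\eps'=\eps$. Otherwise $s$ is not crowded, so by (a) it has fewer than $K$ neighbors. In that case (a) also gives $\mu_t-\mu_s\le3\gamma+2\eps'\le2\eps$. So either $\mu_t\le\mu_s$, or $t$ is a neighbor of $s$ and (b) gives $\mu_t-\mu_s\le3\gamma+\eps'\le\eps$. Hence $S$ is an $\eps$-skyline.

It remains to count remeasurements. An arm that is remeasured but not accepted has $\hmu_i>v+3\gamma$ and $\mu_i\le v+2\gamma$, so there are at most $\eta^3n$ such arms by (d). If $s$ is remeasured and accepted, then at least $K$ of the estimates $\hmu_l$ lie within $5\eps$ of $e_s$. The accepted values $e_s$ are more than $\gamma$ apart, so each $\hmu_l$ is within $5\eps$ of at most $11/\eta$ of them. There are therefore at most $11n/(\eta K)\le\eta^3n$ such arms $s$. The total number of samples is at most
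\[
nm+2\eta^3n\Big\lceil\frac{\log(8n/\delta)}{2\eta^2\eps^2}\Big\rceil\le(1+O(\eta))\frac n{\eps^2}\log\frac n\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:sharp}]
Fix $\eta$ and suppose that $\eps n\to\infty$. Let $\bar k=1+1/\eps$, so that $\bar k=o(n)$ and $\log(\bar k/\delta)\to\infty$. Uniformly over instances, \eqref{eq:worst} gives $Q\le(1+o(1))\Gamma$ and $H\Lambda=o(\Gamma)$. Also
\[
R\le\frac{\bar k}{\eps^2}\log\frac n\delta\le\frac{\bar k}{\eps^2}\log\frac{\bar k}\delta+\frac n{\eps^2}=o(\Gamma).
\]
So Algorithm~\ref{alg:scan} remains $\delta$-correct if it is cut off after $(\frac12+O(\eta)+o(1))\Gamma$ samples.

If $\eps n$ is bounded, then $\frac n{\eps^2}\log\frac n\delta=(1+o(1))\Gamma$. Cutting off Algorithm~\ref{alg:crowd} in the same way gives $N^*\le(1+O(\eta)+o(1))\Gamma$. In both cases $\eta$ is arbitrary. Every sequence of parameters has a subsequence of one of these two kinds, so $N^*\le(1+o(1))\Gamma$ holds in general.
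\end{proof}

\section{Sample Complexity Lower Bounds for $\eps$-Skyline Identification}
As in~\cite{CSU}, we plant good arms in a staircase of blocks and prove a direct-product statement. Their construction plants an arm in every block, whereas ours leaves most blocks untouched. The difference matters for expected sample counts: if a block of $m$ arms is promised to contain a good arm and the means are known, that arm can be found with $O((m+\log\frac1\delta)/\eps^2)$ samples in expectation~\cite{MT}. We charge the algorithm for the untouched blocks, and we compare each run with the runs in which exactly one block is answered wrongly. This comparison loses no constant factor.

Fix $\eta\in(0,1/10]$, a Bernoulli instance $\mu$, and disjoint intervals $B_j\subseteq[n]$ called \emph{blocks}. With each arm $i\in B_j$ we associate a \emph{plant} $i$, which changes the means of some arms of $B_j$, and a weight $c_i>0$. Given $\theta=(\theta_j)$ with $\theta_j\in B_j\cup\{0\}$, let $\mu^\theta$ be the result of applying all plants $\theta_j\ne0$. We require the following, for some $\sigma^2\ge1/8$.
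\begin{itemize}
\item[(P1)] If $\theta_j=i\ne0$, then in $\mu^\theta$ arm $i$ exceeds every other arm of $[\max B_j]$ by more than $\eps$.
\item[(P2)] After any one plant of a block is discarded, the other plants of that block change pairwise disjoint sets of arms.
\item[(P3)] If plant $i$ changes a mean from $q$ to $q'$, then $q(1-q)\ge\sigma^2$, $q'(1-q')\ge\sigma^2$, and $(q-q')^2\le2\sigma^2/c_i$.
\end{itemize}
Let $C_j=\sum_{i\in B_j}c_i$, let $C$ be any number with $C\ge\sum_jC_j$, and put $\pi_i=\eta c_i/C_j$ for $i\in B_j$. Draw the $\theta_j$ independently, with
\[
\prob(\theta_j=0)=\frac1{1+\eta},\qquad\prob(\theta_j=i)=\frac{\pi_i}{1+\eta}.
\]

\begin{lem}\label{lem:product}
Run a $\delta$-correct algorithm on $\mu^\theta$ and let $N$ be its number of samples. There is a random variable $V\ge0$ with $\E V\le2/\eta$ such that, whenever the output is an $\eps$-skyline,
\[
(1+2\eta)N\ge\sum_{j:\,\theta_j=0}\Big(C_j-\max_{i\in B_j}c_i\Big)\log\frac C{C_j\delta}\;-\;CV .
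\]
\end{lem}
\begin{proof}
Let $a_j$ be the last output arm in $B_j$, or $\min B_j$ if there is none. Say that block $j$ \emph{errs} if $\theta_j\notin\{0,a_j\}$, and let $G$ be the event that no block errs. By (P1), a correct output implies $G$. Define
\[
I=\bigcup_{j:\,\theta_j=0}B_j\setminus\{a_j\}.
\]
Let $N_i$ be the number of samples drawn from the arms that plant $i$ changes. Let $\ell_i$ be the log-likelihood ratio of those samples, with the original means in the numerator and the changed means in the denominator.

Take $\theta$ with $\theta_j=0$, take $i\in B_j$, and let $\theta'$ agree with $\theta$ except that $\theta'_j=i$. The prior probability of $\theta'$ is $\pi_i$ times that of $\theta$. By a change of measure,
\[
\prob(\text{block $j$ errs and no other block does}\mid\theta')=\E\big[\ind_G\,\ind_{\{i\in I\}}\,e^{-\ell_i}\mid\theta\big].
\]
Summing over $j$, $i$, and $\theta$ with the prior weights gives
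\begin{equation}\label{eq:one}
\E\Big[\ind_G\sum_{i\in I}\pi_ie^{-\ell_i}\Big]=\prob(\text{exactly one block errs})\le\delta .
\end{equation}

Next we relate $\ell_i$ to $N_i$. Condition on $\theta$ with $\theta_j=0$, where $i\in B_j$. Consider a sample from an arm that plant $i$ would move from $q$ to $q'$. We have $y(1-y)\ge\sigma^2$ for all $y$ between $q$ and $q'$. The resulting increment of $\ell_i$ therefore has mean $\mathrm{KL}(q\|q')\le(q-q')^2/(2\sigma^2)\le1/c_i$, and it lies in an interval of length at most $|q-q'|/\sigma^2$. Since $(q-q')^2/(8\sigma^4)\le2/c_i$, Hoeffding's lemma shows that
\[
\exp\big(\eta\,(\ell_i-(1+2\eta)N_i/c_i)\big)
\]
is a supermartingale along the run. Its final value has expectation at most $1$. As $\max\{y,0\}\le e^{\eta y}/\eta$, the variable $Z_i=\ind_{\{\theta_j=0\}}\max\{\ell_i-(1+2\eta)N_i/c_i,\,0\}$ satisfies $\E Z_i\le1/\eta$.

For $i\in B_j$ let $b_i=\log\frac{\eta C}{C_j\delta}$, so that $c_ie^{b_i}=\pi_iC/\delta$. Using (P2) and then $\ell_i\ge b_i-e^{b_i-\ell_i}$,
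\[
(1+2\eta)N\ge\sum_{i\in I}c_i(\ell_i-Z_i)\ge\sum_{i\in I}c_ib_i-\frac C\delta\sum_{i\in I}\pi_ie^{-\ell_i}-\sum_ic_iZ_i .
\]
The set $I$ omits exactly one arm from each block with $\theta_j=0$. So on $G$ the stated inequality holds with
\[
V=\log\frac1\eta+\frac{\ind_G}\delta\sum_{i\in I}\pi_ie^{-\ell_i}+\frac1C\sum_ic_iZ_i .
\]
By \eqref{eq:one}, $\E V\le\log(1/\eta)+1+1/\eta\le2/\eta$.
\end{proof}

The two constants in Theorem~\ref{thm:sharp} come from long blocks and from blocks of two arms.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:sharp}]
Fix $\eta$. We use $k$ consecutive blocks of $m$ arms each. All arms of block $j$ have mean $\frac12+3(j-1)\eps$. Leftover arms come last and have mean $\frac12$.

\medskip\noindent\textbf{Long blocks.}
For arbitrary $\eps n$, take $k=\lfloor\eta\min\{n,1/\eps\}\rfloor$ and $m=\lfloor n/k\rfloor$. Plant $i$ raises arm $i$ by $\xi=(1+\eta)\eps$. Here $k(m-1)\ge(1-2\eta)n$.

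\medskip\noindent\textbf{Pairs.}
If $\eps n\to0$, take $k=\lfloor n/2\rfloor$ and $m=2$. Plant $i$ raises arm $i$ by $\xi=(1+\eta)\eps/2$ and lowers the other arm of its block by $\xi$. Here $k(m-1)=\lfloor n/2\rfloor$.

\medskip
Both constructions satisfy (P1) and (P2). Eventually all means are within $3\eta$ of $\frac12$, so (P3) holds with $\sigma^2=\frac14-9\eta^2$ and $c_i=2\sigma^2/\xi^2$. Take $C=\sum_jC_j$, so that $C/C_j=k$.

Since $k\to\infty$, with probability $1-o(1)$ at least $(1-2\eta)k$ blocks have $\theta_j=0$. By Markov's inequality, also $V\le\eta\log(k/\delta)$ with probability $1-o(1)$. Lemma~\ref{lem:product} and $m\le2(m-1)$ now show that, with probability at least $1-\delta-o(1)$,
\[
N\ge(1-O(\eta))\,\frac{k(m-1)}{2\xi^2}\log\frac k\delta .
\]
The right side is $(\frac12-O(\eta)-o(1))\Gamma$ for long blocks and $(1-O(\eta)-o(1))\Gamma$ for pairs. The event has positive probability, so these are lower bounds on $N^*$. If $\delta\to0$, its probability tends to $1$, so they also bound $\E N$, and hence the expected number of samples on some fixed instance $\mu^\theta$. Finally let $\eta\to0$.
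\end{proof}

The same lemma applies to the steps of an arbitrary instance.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Since $H_j\ge\eps^{-2}$, the terms of the sum
\[
\sum_j(H_j-\eps^{-2})\log\frac H{H_j\delta}
\]
are nonnegative, and their total is at least $Q-R$. Choose the parity of $j$ that contributes at least half of the total, and use the steps $B_j$ of that parity as blocks.

Plant $i\in B_j$ raises $\mu_i$ to $(j+2)\eps$. Unchanged arms up to the end of $B_j$ have means below $(j+1)\eps$, and arms raised in earlier blocks have means at most $j\eps$. So (P1) holds, and (P2) is immediate. All means lie in $[0.25,0.85]$, and plant $i$ moves its arm by at most $M_i-\mu_i+2\eps\le3d_i$. So (P3) holds with $\sigma^2=1/8$ and $c_i=1/(36d_i^2)$.

Apply Lemma~\ref{lem:product} with $\eta=1/10$ and $C=H/36$. For every $\theta$ the output is correct with probability at least $1/2$, so taking expectations gives
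\[
1.2\,\E N\ge\frac1{36}\Big(\frac12\cdot\frac1{1.1}\cdot\frac{Q-R}2-20H\Big).
\]
We have $H\le Q/\log(1/\delta)$. For a small enough $\delta_0$ the right side is therefore at least $(Q-2R)/(36\cdot8.8)$. Some $\nu=\mu^\theta$ has at least the average expected cost.

It remains to bound $Q(\nu)$. Planting does not decrease the gap of any unchanged arm, and an arm raised in $B_j$ has inverse squared gap at most $\eps^{-2}\le H_j$. So under $\nu$ the inverse squared gaps in any step $B_j$ of $\mu$ sum to at most $2H_j$, and $H(\nu)\le2H$. The prefix maxima of $\nu$ on $B_j$ lie in $[j\eps,(j+2)\eps]$, so $B_j$ meets at most three steps of $\nu$. Passing to the common refinement of the two partitions can only increase the entropy. Lemma~\ref{lem:split} then gives
\[
Q(\nu)\le\sum_j2H_j\log\frac{3eH}{H_j\delta}=O(Q(\mu)).\qedhere
\]
\end{proof}

\end{document}
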